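\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CME}{C_{\mathsf{ME}}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\eqDef}{\triangleq}
\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{The $L_q$ van Trees Inequality via a Bounded Test Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The van Trees inequality bounds the Bayes risk under squared loss in terms of
Fisher information, and its proof consists of an integration by parts and the
Cauchy--Schwarz inequality. Chen and \"Ozg\"ur extended it to every $L_q$ loss,
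with an explicit constant, and used the extension to obtain minimax lower bounds
for distributed estimation.

Their proof, however, rests on Efroimovich's inequality, which contains the sharp
Gaussian logarithmic Sobolev inequality, and on a maximum entropy argument. We give
a self-contained proof that needs neither. We integrate by parts against one
explicit bounded function of the estimation error, and apply $e^t\ge 1+t$ and
$2ab\le a^2+b^2$. This bounds the risk of each coordinate for every $q>0$. Summing
over coordinates gives the theorem in its determinant form and with its exact
constant.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:introduction}

Suppose that a parameter $\theta\in\R^d$ is drawn from a prior and has to be
estimated from an observation $X\sim P_\theta$. The van Trees inequality
\citep{vantrees,gill} says that no estimator has mean squared error below the
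inverse of the total Fisher information of the model and the prior. It applies to
biased estimators, and its proof is short: integration by parts computes the
correlation between the error and the score, and Cauchy--Schwarz does the rest.

\citet[Theorem~2.4]{chen} proved a version for the loss
$\|\hat\theta-\theta\|_q^q$, $q\ge1$, which still involves only the usual Fisher
information. This \emph{generalized van Trees inequality} is the main theorem of
their paper, and their lower bounds under communication and privacy constraints are
derived from it. The classical proof does not appear to reach it. For $q<2$,
replacing Cauchy--Schwarz by H\"older's inequality, as in
\citet[Theorem~5]{young}, requires a moment of the score of order $q/(q-1)>2$,
which Fisher information does not control. For $q>2$, Jensen's inequality reduces
the problem to squared loss, but gives a smaller constant.

Chen and \"Ozg\"ur therefore pass through the conditional entropy $h(\theta|X)$.
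They bound it from above using subadditivity and the maximum entropy distribution
under a moment constraint, and from below by citing an inequality of
\citet{efroimovich}. The cited inequality, however, carries most of the
difficulty. Already for an uninformative observation it contains the inequality of
\citet{stam}, which is equivalent to the sharp Gaussian logarithmic Sobolev
inequality \citep{gross}. The shortest derivation that we know, due to
\citet{aras}, applies the logarithmic Sobolev inequality to every posterior and
then optimizes over rescalings of the parameter.

In this paper we show that the classical proof does suffice, once the error is
replaced by a suitable bounded function of the error. Our contributions are as
follows:
\begin{itemize}
\item We prove the generalized van Trees inequality, with the same constant and
the same determinant, without using entropy or any functional inequality. The
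constant appears as the ratio of two one-dimensional integrals, and it is the
threshold below which our test function is bounded.

\item The argument treats one coordinate at a time and works for every $q>0$. It
gives a bound in terms of the diagonal of the inverse information matrix, which is
never weaker than the determinant bound.
\end{itemize}

The test function is modeled on a monotone transport map. Linearizing the
change-of-variables equation of such a map and then integrating by parts is the
idea behind the proof of the logarithmic Sobolev inequality by \citet{cordero}; see
also \citet{dolbeault} for related arguments on the line. There the map depends on
the unknown density. Our point is that for a moment bound, one map between two
\emph{fixed} densities on the line serves all models, priors, estimators and
dimensions.

\paragraph*{Organization.}
Section~\ref{sec:preliminaries} states the theorem and the integration by parts
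formula. Section~\ref{sec:proof} proves the theorem and compares the proof with the
entropic one, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:lemma} verifies the integration by parts formula.

\section{Preliminaries}\label{sec:preliminaries}

Let $\{P_\theta : \theta\in\Theta\}$, $\Theta\subseteq\R^d$, be probability
measures on $\X$ with jointly measurable densities $f(x;\theta)$ with respect to a
$\sigma$-finite measure $\lambda$, and let $\pi$ be a prior density. Expectations
are taken over $\theta\sim\pi$ and $X\sim P_\theta$. The information matrices of
the model and of the prior are
\[
I_X(\theta)\eqDef\int_{\X}\frac{\nabla_\theta f\,\nabla_\theta f^{\top}}{f}\,d\lambda,
\qquad
J(\pi)\eqDef\int_{\R^d}\frac{\nabla\pi\,\nabla\pi^{\top}}{\pi}\,d\theta,
\]
where a ratio is set to zero when its denominator vanishes. The total information
is
\[
K\eqDef\E[I_X(\theta)]+J(\pi).
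\]

\begin{assumption}\label{assumption}
\textup{(a)} For $\lambda$-a.e.\ $x$, the map $\theta\mapsto f(x;\theta)$ is
differentiable on $\Theta$, and $\int\nabla_\theta f(x;\theta)\,d\lambda(x)=0$ on
$\Theta$.
\textup{(b)} The density $\pi$, taken to be zero outside $\Theta$, is locally
absolutely continuous on almost every line parallel to a coordinate axis, and $K$
is finite.
\end{assumption}

Part (a) is Assumption~2.1 of \citet{chen}. Part (b) spells out their requirement
that the Fisher informations exist. It includes the usual condition that the prior
does not jump at the boundary of $\Theta$, without which even the case $q=2$ fails.
The theorem that we prove is the following.

\begin{theorem}[Generalized van Trees inequality; \citealp{chen}]\label{thm:main}
Let Assumption~\ref{assumption} hold, let $q\ge1$, and put
$\CME(q)\eqDef 2e^{1/q}\,\Gamma(1/q)\,q^{1/q-1}$. Every estimator
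$\hat\theta:\X\to\R^d$ satisfies\footnote{\citet{chen} write $I_X(\theta)+J(\pi)$
for $K$, leaving the average over the prior implicit, and define $J(\pi)$ by its
trace. Replacing our matrix $J(\pi)$ by its trace times the identity can only
increase $\det K$, so that reading is covered as well.}
\[
\E\left[\|\hat\theta(X)-\theta\|_q^q\right]\ \ge\
\left(\frac{\sqrt{2\pi e}}{\CME(q)}\right)^{q}\frac{d}{(\det K)^{q/(2d)}}.
\]
\end{theorem}

Denote the estimation error and the joint score by
\[
Z\eqDef\hat\theta(X)-\theta,
\qquad
S\eqDef\frac{\nabla_\theta f(X;\theta)}{f(X;\theta)}+\frac{\nabla\pi(\theta)}{\pi(\theta)},
\]
and let $e_1,\dots,e_d$ be the standard basis of $\R^d$. We call $g:\R\to\R$ a
\emph{test function} if it is continuously differentiable and both $g$ and $g'$ are
bounded. The model enters the proof only through the two identities that also
underlie the classical inequality.

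\begin{lemma}[Integration by parts]\label{lemma:ibp}
Under Assumption~\ref{assumption}, $\E[SS^\top]=K$, and for every test function $g$
and every $i$,
\begin{equation}\label{eq:ibp}
\E[g(Z_i)\,S]=\E[g'(Z_i)]\,e_i .
\end{equation}
Moreover, $K$ is positive definite.
\end{lemma}

Identity \eqref{eq:ibp} says that the $\theta$-gradient of
$g(\hat\theta_i(x)-\theta_i)f(x;\theta)\pi(\theta)$ integrates to zero. The routine
verification is given in Appendix~\ref{app:lemma}.

\section{$L_q$ Lower Bounds from a Single Test Function}\label{sec:proof}

We prove the following bound for each coordinate, and deduce
Theorem~\ref{thm:main} by summation.

\begin{theorem}[Coordinatewise bound]\label{thm:coordinate}
Under Assumption~\ref{assumption}, for every $q>0$, every estimator and every $i$,
\[
\left(\E|Z_i|^q\right)^{1/q}\ \ge\ \frac{\sqrt{2\pi e}}{\CME(q)}\,\sigma_i,
\qquad\text{where }\sigma_i\eqDef\sqrt{(K^{-1})_{ii}}.
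\]
\end{theorem}

\subsection{The Test Function}

\begin{lemma}\label{lemma:test}
For $q>0$ and $0<c<\sqrt{2\pi e}/\CME(q)$, there is a test function $g$ such that
\begin{equation}\label{eq:test}
g'(z)\ \ge\ c\left(\frac{1+g(z)^2}{2}+\frac{1-|z|^q}{q}\right)
\qquad\text{for all }z\in\R.
\end{equation}
\end{lemma}

\paragraph*{Proof.}
Define $g$ by
\begin{equation}\label{eq:def}
\int_0^{g(z)}e^{(1-u^2)/2}\,du\ =\ c\int_0^z e^{(1-|u|^q)/q}\,du .
\end{equation}
As a function of its upper limit, the left integral is a diffeomorphism from $\R$
onto $\left(-\frac12\sqrt{2\pi e},\frac12\sqrt{2\pi e}\right)$. The substitution
$t=u^q/q$ gives $\int_0^\infty e^{(1-u^q)/q}\,du=\frac12\CME(q)$, so by the choice
of $c$ the right side stays in a compact subset of that interval. Hence $g$ is well
defined, bounded and continuously differentiable. Differentiating \eqref{eq:def},
\[
g'(z)=c\,\exp\left(\frac{g(z)^2-1}{2}+\frac{1-|z|^q}{q}\right).
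\]
Thus $g'$ is bounded, and $e^t\ge1+t$ gives \eqref{eq:test}. \qedwhite

\subsection{Proof of Theorem~\ref{thm:coordinate}}

We may assume that $\E|Z_i|^q<\infty$. Take any $m>(\E|Z_i|^q)^{1/q}$, and
normalize the error and the score by
\[
U\eqDef\frac{Z_i}{m},\qquad T\eqDef\frac{e_i^\top K^{-1}S}{\sigma_i}.
\]
Then $\E|U|^q\le1$, and $\E[T^2]=1$ because $\E[SS^\top]=K$. With $c$ and $g$ as in
Lemma~\ref{lemma:test},
\begin{equation}\label{eq:chain}
c\cdot\frac{1+\E[g(U)^2]}{2}
\ \overset{\text{(a)}}{\le}\ \E[g'(U)]
\ \overset{\text{(b)}}{=}\ \frac{m}{\sigma_i}\,\E[g(U)\,T]
\ \overset{\text{(c)}}{\le}\ \frac{m}{\sigma_i}\cdot\frac{1+\E[g(U)^2]}{2}.
\end{equation}
Here (a) follows from \eqref{eq:test} and $\E|U|^q\le1$; (b) is \eqref{eq:ibp} for
the test function $z\mapsto g(z/m)$, multiplied on the left by
$m\,e_i^\top K^{-1}/\sigma_i^2$; and (c) follows from $2ab\le a^2+b^2$ and
$\E[T^2]=1$.

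The two ends of \eqref{eq:chain} share a positive factor, which is finite since $g$
is bounded. Cancelling it gives $m\ge c\,\sigma_i$. Now let
$m\downarrow(\E|Z_i|^q)^{1/q}$ and $c\uparrow\sqrt{2\pi e}/\CME(q)$. \qedwhite

\subsection{Proof of Theorem~\ref{thm:main}}

The AM-GM inequality and Hadamard's inequality\footnote{The positive definite
matrix with entries $(K^{-1})_{ij}/(\sigma_i\sigma_j)$ has trace $d$. By AM-GM for
its eigenvalues, its determinant is at most $1$.}
$\prod_i\sigma_i^2\ge\det(K^{-1})$ give
\[
\sum_{i=1}^d\sigma_i^q\ \ge\ d\left(\prod_{i=1}^d\sigma_i^2\right)^{q/(2d)}
\ \ge\ \frac{d}{(\det K)^{q/(2d)}}.
\]
Raising Theorem~\ref{thm:coordinate} to the power $q$ and summing over $i$
completes the proof. \qedwhite

\medskip
Since $(\det K)^{1/d}\le\Tr(K)/d$, we also recover the trace form that is used in
the applications to distributed estimation \citep[Proposition~2.5]{chen}.

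\subsection{Comparison with the Entropic Proof}

Both proofs use $\E[SS^\top]=K$ and AM-GM. Beyond these, the entropic proof needs
the sharp logarithmic Sobolev inequality in $\R^d$ (or an equivalent), an
optimization over linear changes of the parameter, the conditioning and
subadditivity properties of differential entropy, and the solution of a maximum
entropy problem. Here they are replaced by integration by parts,
Lemma~\ref{lemma:test} and the line \eqref{eq:chain}.

The saving remains if one proves the logarithmic Sobolev inequality by transport.
At the limiting value of $c$, equation \eqref{eq:def} defines the increasing map
that sends the density proportional to $e^{-|z|^q/q}$ to the standard Gaussian. The
entropic proof compares an unknown distribution with each of these two densities
separately. Its transport map therefore depends on the posterior, and the
regularity and integrability of that map have to be dealt with. We compare the two
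fixed densities with each other. Keeping $c$ below its limiting value makes $g$
bounded, so that no tail estimate is needed.

\begin{remark}
The coordinatewise bound can exceed the determinant bound by an arbitrarily large
factor. For $K=\mathsf{diag}(t,1/t)$ we have
$\sum_i\sigma_i^q=t^{q/2}+t^{-q/2}$, whereas $d/(\det K)^{q/(2d)}=2$. For $q=2$ it
is the diagonal of the classical matrix van Trees inequality. For other $q$ it can
also be reached through entropy, by applying Stam's inequality and a
moment--entropy inequality to $Z_i$ in the manner of \citet{lutwak}. What we claim
as new is the direct proof.
\end{remark}

\section{Conclusion and Future Works}\label{sec:conclusion}

The generalized van Trees inequality follows from the same integration by parts as
the classical one, applied to the function defined in \eqref{eq:def}. For $q=2$ the
constant equals $1$, and it is attained by a Gaussian location model with a
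Gaussian prior. For other $q$ we have matched the constant of \citet{chen} and do
not claim that it is optimal. Since \eqref{eq:chain} applies to every test function
that satisfies \eqref{eq:test}, any such function with a larger $c$ would improve
the constant, with no other change to the proof.

\appendix

\section{Proof of Lemma~\ref{lemma:ibp}}\label{app:lemma}

For a smooth model and a smooth, compactly supported prior, \eqref{eq:ibp} is the
fundamental theorem of calculus. We check that Assumption~\ref{assumption} is
enough. The argument is the standard one of \citet{gill}, with boundary terms
treated as in \citet{gassiat}. Let $D\eqDef\{\pi>0\}\subseteq\Theta$. On almost
every line parallel to an axis, $\pi$ is continuous, so $D$ meets the line in a
countable union of disjoint open intervals. A zero of $f(x;\cdot)$ in such an
interval is a minimum. Hence $\nabla_\theta f=0$ almost everywhere on the part of
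$\X\times D$ where $f=0$.

\paragraph*{Second moment of the score.}
The two summands of $S$ have second moment matrices $\E[I_X(\theta)]$ and $J(\pi)$.
The cross terms vanish, because
$\E[\nabla_\theta f/f\mid\theta]=\int\nabla_\theta f\,d\lambda=0$. Therefore
$\E[SS^\top]=K$.

\paragraph*{Integration by parts.}
Fix $i,j$, write $\partial_j=\partial/\partial\theta_j$, and let
$G(x,\theta)\eqDef g(\hat\theta_i(x)-\theta_i)f(x;\theta)\pi(\theta)$. Almost
everywhere on $\X\times D$,
\[
\partial_jG=\bigl(g(Z_i)S_j-\delta_{ij}\,g'(Z_i)\bigr)f\pi .
\]
We must show that this has integral zero. Since $K$ is finite and $g,g'$ are
bounded, $\partial_jG$ and $\pi\,\partial_jf$ are integrable on $\X\times D$. By
Fubini's theorem we may fix the coordinates other than $\theta_j$, and assume that
these two functions are integrable in $(x,\theta_j)$ and that $\pi$ is integrable
and locally absolutely continuous in $\theta_j$. It then suffices to treat one
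maximal interval $(\alpha,\beta)$ on which $\pi>0$.

Let $[a,b]\subset(\alpha,\beta)$. On $[a,b]$ the density $\pi$ is bounded away from
zero, so for $\lambda$-a.e.\ $x$ the function $f(x;\cdot)$ is differentiable at
every point and has an integrable derivative. Such a function is absolutely
continuous \citep[Theorem~7.21]{rudin}, and hence so is $G(x,\cdot)$. Using
$\int f\,d\lambda=1$, we obtain
\[
\left|\int_\X\int_a^b\partial_jG\,d\theta_j\,d\lambda\right|
=\left|\int_\X\bigl(G(x,b)-G(x,a)\bigr)\,d\lambda\right|
\le\|g\|_\infty\bigl(\pi(a)+\pi(b)\bigr).
\]
Let $a\downarrow\alpha$ and $b\uparrow\beta$ along sequences on which $\pi\to0$.
Such sequences exist by continuity at a finite endpoint and by integrability at an
infinite one. By dominated convergence, the integral over $\X\times(\alpha,\beta)$
is zero. This proves \eqref{eq:ibp}.

\paragraph*{Positive definiteness.}
If $v^\top Kv=0$, then $v^\top S=0$ almost surely. Taking $g=\arctan$ in
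\eqref{eq:ibp} gives $v_i\,\E[(1+Z_i^2)^{-1}]=0$ for every $i$, so $v=0$.
\qedwhite

\end{document}
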